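# A short convergence proof for the inertial Popov subgradient extragradient method for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the weak convergence theorem of Rehman, Kumam, Argyros, Kumam and Shutaywi for an inertial Popov-type method in Hilbert spaces. The problem is assumed solvable, and the bifunction is pseudomonotone, weakly upper semicontinuous in its first argument, and convex and subdifferentiable in its second. As in the original proof, the adaptive stepsizes must stay bounded away from zero. They do so when the Lipschitz-type inequality allows its third point to leave the feasible set, and an example shows that the inequality on the feasible set alone is insufficient. The proof rests on one scalar recursion, summed once. It covers a larger parameter region and requires no monotonicity of the inertial parameters.

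**MSC:** 47J25; 47H05; 65K15; 90C33

**Keywords:** Equilibrium problem; Popov's method; Inertial term; Pseudomonotone bifunction; Weak convergence

## 1 Introduction

Throughout, $\mathcal K$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $\mathcal F:\mathcal H\times\mathcal H\to\mathbb R$ satisfies $\mathcal F(x,x)=0$ for $x\in\mathcal K$. The *equilibrium problem* asks for $u^*\in\mathcal K$ with

$$\mathcal F(u^*,y)\ge 0,\quad\forall y\in\mathcal K. \tag{EP}$$

We work with the following conditions.

($\mathcal F1$) The set $\mathrm{Sol}(\mathcal F,\mathcal K)$ of solutions is nonempty.

($\mathcal F2$) $\mathcal F$ is *pseudomonotone*: for $x,y\in\mathcal K$, $\mathcal F(x,y)\ge0$ implies $\mathcal F(y,x)\le0$.

($\mathcal F3$) $\mathcal F$ is of *Lipschitz type*: there are $k_1,k_2>0$ such that

$$\mathcal F(x,z)\le\mathcal F(x,y)+\mathcal F(y,z)+k_1\|x-y\|^2+k_2\|y-z\|^2,\quad\forall x,y\in\mathcal K,\ z\in\mathcal H.$$

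($\mathcal F4$) If $x_k,y\in\mathcal K$ and $x_k\rightharpoonup x$, then $\limsup_k\mathcal F(x_k,y)\le\mathcal F(x,y)$.

($\mathcal F5$) For every $x\in\mathcal H$, the function $\mathcal F(x,\cdot)$ is convex and has a subgradient at every point of $\mathcal H$.

Problem (EP) is a common model for minimization, saddle point and Nash equilibrium problems [4, 12]. The choice $\mathcal F(x,y)=\langle\mathcal Ax,y-x\rangle$ gives a variational inequality. In that case ($\mathcal F3$) holds with $k_1=k_2=L/2$ as soon as $\mathcal A$ is $L$-Lipschitz on $\mathcal K$.

Lyashko and Semenov [8] adapted Popov's method [15] to (EP). The use of a half-space in place of $\mathcal K$ in one subproblem goes back to Censor, Gibali and Reich [5] and, for Popov's method, to Malitsky and Semenov [10]. Yang [17] gave a version for (EP) with adaptive stepsizes. Rehman et al. [16] added an inertial term in the spirit of Polyak [14] and obtained Algorithm 1 below. Their main theorem [16, Theorem 3.4] asserts weak convergence to a solution when the inertial parameters $\alpha_k$ and the stepsize parameters $\varrho,\theta$ satisfy

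$$0\le\alpha_k\le\alpha<\sqrt5-2,\qquad 0<\varrho<\frac{\frac12-2\alpha-\frac12\alpha^2}{(2-\sqrt2-\theta)\left(1-\frac12\alpha+\alpha^2+\frac12\alpha^3\right)}. \tag{1.1}$$

Two hypotheses of that theorem need comment. First, [16] prints ($\mathcal F3$) only for $z\in\mathcal K$, while its proof takes a positive lower bound on the stepsizes as given. Since the iterates can leave $\mathcal K$, the printed condition implies neither that bound nor convergence (Example 4.2). We prove convergence whenever the bound holds, and we derive the bound from ($\mathcal F3$) as stated above. Second, the algorithm in [16] prescribes decreasing $\alpha_k$, whereas the step from (3.17) to (3.18) there uses $\alpha_k\le\alpha_{k+1}$. Our proof covers both cases.

The proof in [16] follows the scheme of Alvarez and Attouch [1]. One shows that an energy containing $\|u_k-u^*\|^2-\alpha_k\|u_{k-1}-u^*\|^2$ decreases, and then bounds it from below. This makes the squared increments summable, and a separate lemma on second-order recursions gives the convergence of $\|u_k-u^*\|$. We know of no other proof for this algorithm. The same stages, with nondecreasing $\alpha_k$, appear for a related equilibrium method in [7] and in the concise analysis of inertial Krasnoselskii–Mann iterations in [11, Theorem 4]; see also [6, Lemma 2.3]. More general inertial sequences are treated, for other algorithms, through weighted sums in [2, 6].

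This suggests the following question:

> *Can a single estimate give both the summability of the residuals and the convergence of the distances to a solution?*

We show that it can. The contributions are these. (i) One first-order recursion, (3.8), replaces the two energies of [16], their lower bounds, the successive summability arguments and the Alvarez–Attouch lemma. (ii) The parameters $\alpha_k$ may vary arbitrarily in $[0,\alpha]$, and (1.1) is relaxed to the linear condition (3.4). (iii) Under ($\mathcal F1$)–($\mathcal F5$) and (3.4), the same proof covers the non-monotone stepsize rule of [16].

Taking positive parts in an inertial recursion is an idea of [1], and we sum them as in [11]. In those works this is the last stage, carried out once the residuals are known to be summable. Here the residuals are placed *inside* the positive part, which makes the earlier stages unnecessary.

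Section 2 collects elementary tools, Sect. 3 contains the proof, and Sect. 4 illustrates the hypotheses.

## 2 Preliminaries

We write $[t]_+=\max\{t,0\}$. The subdifferential of $\mathcal F(x,\cdot)$ at $y$ is $\partial_2\mathcal F(x,y)$, and the normal cone of $\mathcal K$ at $x$ is $N_{\mathcal K}(x)=\{\xi:\langle\xi,y-x\rangle\le0\ \forall y\in\mathcal K\}$. Expanding the squares gives

$$2\langle x-x',v-y\rangle=\|x-y\|^2-\|x'-y\|^2+\|x'-v\|^2-\|x-v\|^2. \tag{2.1}$$

The triangle and Cauchy–Schwarz inequalities give

$$\Big\|\sum_i x_i\Big\|^2\le\sum_i c_i\|x_i\|^2\quad\text{whenever } c_i>0 \text{ and } \sum_i\frac1{c_i}=1. \tag{2.2}$$

The next three facts are classical.

**Lemma 2.1** *Let $f:\mathcal H\to\mathbb R$ be convex, and let $x$ minimize $f+\frac12\|w-\cdot\|^2$ over a convex set $C$. Then $f(y)-f(x)\ge\langle w-x,y-x\rangle$ for all $y\in C$.*

*Proof* Comparing $x$ with $x+t(y-x)$ for $0<t\le1$ gives $0\le f(y)-f(x)-\langle w-x,y-x\rangle+\frac t2\|y-x\|^2$. Let $t\to0$. □

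**Lemma 2.2** *If $d_k,e_k\ge0$, $d_{k+1}\le d_k+e_k$ and $\sum e_k<\infty$, then $\{d_k\}$ converges.*

*Proof* The sequence $d_k+\sum_{j\ge k}e_j$ is nonnegative and nonincreasing. □

**Lemma 2.3** (Opial [13]; [3, Lemma 2.47]) *Let $S\subset\mathcal H$ be nonempty. If $\|u_k-u\|$ converges for every $u\in S$, and every weak sequential cluster point of $\{u_k\}$ lies in $S$, then $\{u_k\}$ converges weakly to a point of $S$.*

## 3 Main results

We first recall Algorithm 1 of [16], omitting its monotonicity requirement on $\alpha_k$.

---

**Algorithm 1** (monotone stepsizes)

**STEP 0:** Fix $\varkappa_0=\varkappa_1>0$, $u_{-1},u_0,v_0\in\mathcal H$, $\varrho\in(0,1)$, $\theta\in(0,2-\sqrt2)$ and $\alpha_k\ge0$. Write

$$\mu=(2-\sqrt2-\theta)\varrho,\qquad w_k=u_k+\alpha_k(u_k-u_{k-1}).$$

Set $k=1$ and

$$u_1=\operatorname*{arg\,min}_{v\in\mathcal K}\big\{\varkappa_0\mathcal F(v_0,v)+\tfrac12\|w_0-v\|^2\big\},\qquad v_1=\operatorname*{arg\,min}_{v\in\mathcal K}\big\{\varkappa_1\mathcal F(v_0,v)+\tfrac12\|w_1-v\|^2\big\}.$$

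**STEP 1:** Take $\omega_{k-1}\in\partial_2\mathcal F(v_{k-1},v_k)$ with $w_k-\varkappa_k\omega_{k-1}-v_k\in N_{\mathcal K}(v_k)$, and set

$$\mathcal H_k=\{z\in\mathcal H:\langle w_k-\varkappa_k\omega_{k-1}-v_k,z-v_k\rangle\le0\},$$

$$u_{k+1}=\operatorname*{arg\,min}_{v\in\mathcal H_k}\big\{\varkappa_k\mathcal F(v_k,v)+\tfrac12\|w_k-v\|^2\big\}.$$

**STEP 2:** With

$$\Delta_k=\mathcal F(v_{k-1},u_{k+1})-\mathcal F(v_{k-1},v_k)-\mathcal F(v_k,u_{k+1}),\qquad L_k=\tfrac12\|v_k-v_{k-1}\|^2+\|u_{k+1}-v_k\|^2,$$

set

$$\varkappa_{k+1}=\begin{cases}\min\{\varkappa_k,\ \mu L_k/(2\Delta_k)\},&\Delta_k>0,\\ \varkappa_k,&\Delta_k\le0.\end{cases} \tag{3.1}$$

**STEP 3:** Set

$$v_{k+1}=\operatorname*{arg\,min}_{v\in\mathcal K}\big\{\varkappa_{k+1}\mathcal F(v_k,v)+\tfrac12\|w_{k+1}-v\|^2\big\}.$$

**STEP 4:** Stop if $u_{k+1}=w_k$ and $v_k=v_{k-1}$. Otherwise increase $k$ by one and repeat from STEP 1.

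---

By ($\mathcal F5$), each $\mathcal F(x,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. So the minimizers exist, and the subdifferential sum rule provides $\omega_{k-1}$ [3]. The choice of $\omega_{k-1}$ gives $\mathcal K\subset\mathcal H_k$. The stepsizes are positive, because $\Delta_k>0$ forces $u_{k+1}\ne v_k$. By (3.1),

$$2\varkappa_{k+1}\Delta_k\le\mu L_k. \tag{3.2}$$

**Lemma 3.1** *If ($\mathcal F3$) holds, then $\inf_k\varkappa_k>0$.*

*Proof* For $k\ge2$ we have $v_{k-1},v_k\in\mathcal K$, so $\Delta_k\le cL_k$ with $c=\max\{2k_1,k_2\}$. By induction, $\varkappa_k\ge\min\{\varkappa_2,\mu/(2c)\}$ for $k\ge2$. □

**Lemma 3.2** *For all $k\ge1$ and $y\in\mathcal K$,*

$$\langle u_{k+1}-w_k,v_k-y\rangle+\|u_{k+1}-v_k\|^2\le\varkappa_k\big(\mathcal F(v_k,y)+\Delta_k\big). \tag{3.3}$$

*Proof* Since $y\in\mathcal H_k$, Lemma 2.1 gives

$$\langle w_k-u_{k+1},y-u_{k+1}\rangle\le\varkappa_k\big(\mathcal F(v_k,y)-\mathcal F(v_k,u_{k+1})\big).$$

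Since $u_{k+1}\in\mathcal H_k$ and $\omega_{k-1}$ is a subgradient,

$$\langle w_k-v_k,u_{k+1}-v_k\rangle\le\varkappa_k\langle\omega_{k-1},u_{k+1}-v_k\rangle\le\varkappa_k\big(\mathcal F(v_{k-1},u_{k+1})-\mathcal F(v_{k-1},v_k)\big).$$

The sum of these inequalities is (3.3). □

If the algorithm stops, then $\Delta_k=0$, and (3.3) shows that $v_k$ solves (EP) and, with $y=v_k$, that $u_{k+1}=v_k$. We therefore consider infinite sequences.

**Theorem 3.3** *Assume ($\mathcal F1$), ($\mathcal F2$), ($\mathcal F4$) and ($\mathcal F5$). Assume also ($\mathcal F3$), or merely that $\inf_k\varkappa_k>0$. Let $\{\alpha_k\}$ be any sequence in $[0,\alpha]$, where*

$$\frac{\alpha}{\sqrt5-2}+\frac{\mu}{2-\sqrt2}<1. \tag{3.4}$$

*Then the sequences $\{u_k\}$, $\{v_k\}$ and $\{w_k\}$ of Algorithm 1 converge weakly to the same point of $\mathrm{Sol}(\mathcal F,\mathcal K)$.*

*Proof* Put $\varphi=(1+\sqrt5)/2$ and $\sigma=1+1/\sqrt2$. Then (3.4) reads $(1+2\varphi)\alpha+\sigma\mu<1$, so we can fix $\nu>\mu$ with

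$$q:=2\varphi\alpha+\sigma\nu<1-\alpha.$$

Define the residuals $a_k=\|u_k-v_k\|^2$ and $b_k=\|u_{k+1}-v_k\|^2$. The stepsizes have a positive limit, so $\varkappa_k/\varkappa_{k+1}\to1$. By (3.2) and (3.3), there is $N\ge2$ such that

$$2\langle u_{k+1}-w_k,v_k-y\rangle+2b_k\le2\varkappa_k\mathcal F(v_k,y)+\nu L_k,\quad\forall k\ge N,\ y\in\mathcal K. \tag{3.5}$$

Apply (2.2) along the path $u_{k-1},v_{k-1},u_k,v_k$, and then along its last two edges. Since $\frac2{1+\varphi}+\frac1{1+2\varphi}=1$ and $\frac1{2\sigma}+\frac1{2\sigma-2}=1$, we get

$$\begin{aligned}\|v_k-u_{k-1}\|^2&\le(1+\varphi)(a_k+a_{k-1})+(1+2\varphi)b_{k-1},\\ L_k&\le\sigma a_k+(\sigma-1)b_{k-1}+b_k.\end{aligned} \tag{3.6}$$

*The recursion.* Fix $u^*\in\mathrm{Sol}(\mathcal F,\mathcal K)$ and set

$$d_k=\|u_k-u^*\|^2,\qquad e_k=[\,d_{k+1}-d_k+a_k+b_k\,]_+. \tag{3.7}$$

Take $y=u^*$ in (3.5), so that $\mathcal F(v_k,u^*)\le0$ by ($\mathcal F2$). Write $u_{k+1}-w_k=(u_{k+1}-u_k)-\alpha_k(u_k-u_{k-1})$ and apply (2.1) to both terms:

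$$d_{k+1}-d_k+a_k+b_k\le\alpha_k\big(d_k-d_{k-1}+\|v_k-u_{k-1}\|^2-a_k\big)+\nu L_k.$$

By (3.6), the expression in parentheses is at most $e_{k-1}+\varphi(a_k+a_{k-1}+2b_{k-1})$. This bound is nonnegative, so we may then replace $\alpha_k$ by $\alpha$ and take the positive part on the left. For $k\ge N$ this gives

$$e_k\le\alpha e_{k-1}+\varphi\alpha\,(a_k+a_{k-1}+2b_{k-1})+\nu\big(\sigma a_k+(\sigma-1)b_{k-1}+b_k\big). \tag{3.8}$$

*Summation.* Sum (3.8) over $k=N,\dots,n$. Each $a_j$ and each $b_j$ receives total weight at most $q$. This gives the first inequality below, where $C$ collects the terms of index $N-1$ and does not depend on $n$. The second follows from (3.7) by telescoping:

$$(1-\alpha)\sum_{k=N}^ne_k\le C+q\sum_{k=N}^n(a_k+b_k),\qquad \sum_{k=N}^n(a_k+b_k)\le d_N+\sum_{k=N}^ne_k.$$

Hence $(1-\alpha-q)\sum_{k=N}^ne_k\le C+qd_N$. As $q<1-\alpha$, both $\sum e_k$ and $\sum(a_k+b_k)$ are finite. Since $d_{k+1}\le d_k+e_k$, Lemma 2.2 shows that $\|u_k-u^*\|$ converges.

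*Cluster points.* As $a_k,b_k\to0$, the quantities $u_k-v_k$, $u_{k+1}-u_k$, $u_{k+1}-w_k$ and $L_k$ all tend to zero, and $\{v_k\}$ is bounded. Thus (3.5) and $\inf_k\varkappa_k>0$ give $\liminf_k\mathcal F(v_k,y)\ge0$ for every $y\in\mathcal K$. If $u_{k_m}\rightharpoonup z$, then $v_{k_m}\rightharpoonup z$. So $z\in\mathcal K$, and ($\mathcal F4$) gives $\mathcal F(z,y)\ge0$ for all $y\in\mathcal K$. By Lemma 2.3, $\{u_k\}$ converges weakly to a solution, and $\{v_k\}$ and $\{w_k\}$ have the same weak limit. □

The whole parameter range of [16, Theorem 3.4] is included.

**Corollary 3.4** *Theorem 3.3 holds with (1.1) in place of (3.4).*

*Proof* Let $r=\sqrt5-2$, so that $0\le\alpha<r<\frac14$. We have $1-4\alpha-\alpha^2=(1+r\alpha)(1-\alpha/r)$, with $1+r\alpha\le\frac{17}{16}$. Also $2-\alpha+2\alpha^2\ge\frac{15}8$. Therefore (1.1) gives

$$\mu<\frac{1-4\alpha-\alpha^2}{2-\alpha+2\alpha^2+\alpha^3}\le\frac{17}{30}\Big(1-\frac\alpha r\Big)<(2-\sqrt2)\Big(1-\frac\alpha r\Big),$$

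which is (3.4). □

The second method of [16], stated there without a convergence proof, lets the stepsizes increase.

---

**Algorithm 2** (non-monotone stepsizes)

Fix $p_k\ge0$ with $\sum p_k<\infty$. Run Algorithm 1 with $\varkappa_k+p_k$ in place of $\varkappa_k$ on the right-hand side of (3.1).

---

**Corollary 3.5** *Assume ($\mathcal F1$)–($\mathcal F5$), $0\le\alpha_k\le\alpha$ and (3.4). Then the conclusion of Theorem 3.3 holds for Algorithm 2.*

*Proof* Inequality (3.2) and Lemmas 3.1 and 3.2 are unchanged. Since $\varkappa_{k+1}\le\varkappa_k+p_k$, Lemmas 2.2 and 3.1 show that the stepsizes have a positive limit. The proof of Theorem 3.3 uses nothing else about them. □

## 4 Illustrations

*Example 4.1* The table compares the upper bounds on $\mu$, rounded to three decimals.

| $\alpha$ | Condition (1.1) | Condition (3.4) |
|---|---|---|
| 0 | 0.500 | 0.586 |
| 0.1 | 0.307 | 0.338 |
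| 0.2 | 0.085 | 0.090 |

Since $\mu<(2-\sqrt2)\varrho$, the simple rule $\varrho+(2+\sqrt5)\alpha\le1$ implies (3.4) for every admissible $\theta$.

*Example 4.2* We show that Algorithm 1 can diverge if ($\mathcal F3$) is required only for $z\in\mathcal K$. This example plays no part in the convergence proof. Let

$$\mathcal H=\mathbb R^2,\qquad\mathcal K=[0,\infty)\times\{0\},\qquad\mathcal F(x,y)=y_1-x_1+g(x_1)(y_2-x_2),$$

where $g:\mathbb R\to\mathbb R$ is chosen below. On $\mathcal K\times\mathcal K$ we have $\mathcal F(x,y)=y_1-x_1$. So for every $g$, conditions ($\mathcal F1$), ($\mathcal F2$), ($\mathcal F4$), ($\mathcal F5$) and the restricted form of ($\mathcal F3$) hold.

Take $\alpha_k=\alpha=0$ and $0<\mu<\frac12$, so that (1.1) holds. (Constant inertial parameters are also used in [16, Sect. 4].) Let $h_1=0$ and $h_k=(-1)^k$ for $k\ge2$. Starting from $t_0=3$, $g_0=0$ and $\varkappa_0=\varkappa_1=1$, define for $k\ge1$

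$$t_k=t_{k-1}-\varkappa_k,\qquad g_k=\frac{h_k-h_{k+1}}{\varkappa_k},\qquad\varkappa_{k+1}=\frac{\mu\,(1+\varkappa_k^2/2)}{2(|g_{k-1}|+|g_k|)}.$$

By induction, $(-1)^kg_k\ge1/\varkappa_k$ and $0<\varkappa_{k+1}\le\varkappa_k/2$ for $k\ge1$. The $t_k$ are therefore distinct and at least $1$. Put $g(t_k)=g_k$, and $g=0$ elsewhere.

Start Algorithm 1 at $u_{-1}=u_0=(4,0)$ and $v_0=(3,0)$. We claim that it produces these stepsizes and the points

$$u_k=(t_{k-1},h_k),\qquad v_k=(t_k,0),\qquad k\ge1.$$

This is immediate for $k=1$. Suppose it holds for $k$. The vector defining $\mathcal H_k$ is $(0,h_k-\varkappa_kg_{k-1})$, whose second coordinate is zero or has sign $(-1)^k$. Hence the unconstrained minimizer $u_k-\varkappa_k(1,g_k)=(t_k,h_{k+1})$ lies in $\mathcal H_k$ and equals $u_{k+1}$. It follows that $\Delta_k=|g_{k-1}|+|g_k|$ and $L_k=1+\varkappa_k^2/2$. So (3.1) returns the stated $\varkappa_{k+1}$, and STEP 3 gives $v_{k+1}=(t_{k+1},0)$. This proves the claim.

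The algorithm never stops, since $v_k\ne v_{k-1}$. The second coordinate of $u_k$ is $(-1)^k$ for $k\ge2$, so $\{u_k\}$ does not converge.

## 5 Conclusion

The convergence theorem of [16] follows from one recursion for the positive part of $\|u_{k+1}-u^*\|^2-\|u_k-u^*\|^2+\|u_k-v_k\|^2+\|u_{k+1}-v_k\|^2$, together with Opial's lemma. Under ($\mathcal F1$)–($\mathcal F5$) and the linear condition (3.4), the argument applies to both stepsize rules and to arbitrary inertial parameters in $[0,\alpha]$. The positive lower bound on the stepsizes, which the original proof also uses, follows from ($\mathcal F3$) but not from its restriction to $\mathcal K$.
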